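\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Failure Exponent of Collaborative Best-Option Learning\\ on Irregular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a group of $N$ agents on a connected graph who face a common Bernoulli bandit with means $p_1>p_2\ge\dots\ge p_K$. Each agent remembers one arm, tries the arm of a random neighbor, and adopts it if it pays. Su, Zubeldia and Lynch proved that on regular graphs the group fails to learn the best arm with probability $e^{-\Omega(N)}$. We keep their dynamics and bound the failure probability from both sides on every connected graph. Let $\tau_\alpha$ be the least number of rows and matching columns whose deletion brings the spectral radius of the random-walk matrix down to at most $\alpha$. Let $\delta$ and $\Delta$ be the minimum and maximum degrees.
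\begin{itemize}
\item For a blank or i.i.d.\ start and each small $\eps>0$, every connected graph with $\Delta\le\delta e^{c\delta}$ satisfies
\[
c\,\tau_{p_2/p_1+\eps}\;\le\;-\log\PP(\text{failure})\;\le\;C\,\tau_{p_2/p_1-\eps},
\]
with constants that do not depend on the graph. This covers all regular graphs and all graphs of minimum degree at least $c^{-1}\log N$. The level $p_2/p_1$ is exact, and the degree condition is optimal up to the value of $c$.
\item Without the degree condition, both bounds hold with explicit correction factors. From an arbitrary start in which a positive fraction of agents prefer the best arm, the group learns with probability tending to one whenever $\Delta=o(N\delta)$.
\end{itemize}
No expansion or symmetry of the graph is assumed.
\end{abstract}

\section{Introduction}

A customer who chooses a seller, or an insect that chooses a foraging site, faces a multi-armed bandit problem and remembers little of its past rewards. A single agent with finitely many memory states cannot settle on the best arm \cite{CH}. A group can, because an arm that pays more often is also copied more often. How reliably this works should depend on who listens to whom. If a few agents receive much of the attention, their bad luck may mislead everyone.

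Su, Zubeldia and Lynch \cite{SZL} analyzed such a copying rule, which needs only $K+1$ memory states per agent. Their learnability theorem \cite[Theorem 4.1]{SZL} shows that if $c_0N$ agents initially prefer the best arm, then on a connected regular graph learning fails with probability at most $(p_2/p_1)^{c_0N}$. The theorem also treats graphs whose random-walk matrix is doubly stochastic. A connected undirected graph with this property is regular, since the uniform law and the degree-proportional law are then both stationary. Groups in which influence is unequal were therefore left open.

\vskip\baselineskip
\noindent{\bf Approach and key contributions}:
We identify the graph parameter that governs the failure probability of the same rule. Call a set of agents an \emph{$\alpha$-elite} if the random walk killed on that set has spectral radius at most $\alpha$. Informally, a chain of $t$ successive recommendations then avoids the set with probability at most about $\alpha^t$. We show that the failure exponent is of the order of the size of the smallest elite at level $\alpha\approx p_2/p_1$.
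\begin{itemize}
\item For $\alpha>p_2/p_1$ we find an $\alpha$-elite such that, from any initial state, the failure probability decays exponentially in the number of its members who prefer the best arm (Theorem~\ref{thm:learn}). The proof uses a potential that is concave in each agent's number of well-informed neighbors.
\item For $\alpha<p_2/p_1$ we show that any $\alpha$-elite can lead the whole group to the second-best arm, with a probability that is exponential in the size of the elite (Theorem~\ref{thm:fail}). The proof constructs a route to failure on which the elite is captured one degree scale at a time.
\item The rates in these two results are independent of the graph when $\Delta\le\delta e^{c\delta}$, which gives our main result, Theorem~\ref{thm:main}. It yields a critical value of $p_2/p_1$ below which the $e^{-\Omega(N)}$ guarantee of \cite{SZL} persists and above which it fails (Corollary~\ref{cor:threshold}).
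\end{itemize}

\section{Related Work}
\begin{itemize}
\item {\bf Collaborative learning and biased voter models:}
A synchronous relative of the dynamics was studied on cliques by Celis, Krafft and Vishnoi \cite{CKV}. Once every agent has a preference, the dynamics of \cite{SZL} form a biased voter model. Berenbrink et al.\ \cite{BGKM} treat a synchronous version on regular graphs. Becchetti et al.\ \cite[Theorem 3]{BBCP} compute the exact two-opinion fixation probability on regular graphs, and list general topologies as an open direction. For irregular graphs there are mean-field calculations \cite{ARS} and exact results for special cases such as stars \cite{HBR}. We know of no earlier matching bounds for general irregular graphs.

\item {\bf The Moran process:}
For the related birth--death process, Giakkoupis \cite[Lemma 6]{Gia} bounds the fixation probability on every graph by a degree-weighted exponential; see also \cite[Theorem 12]{GLR}. Our preliminary Theorem~\ref{thm:volume} adapts that argument. Goldberg, Lapinskas and Richerby \cite{GLR} go further by discounting troublesome vertices in a linear potential. The potential in Theorem~\ref{thm:learn} also discounts some vertices, but it is nonlinear.

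\item {\bf Spectral thresholds for epidemics:}
Ganesh, Massouli\'e and Towsley \cite{GMT} use a first-moment bound to show that an epidemic dies quickly when the spectral radius is small, and we use a bound of this kind. Deleting few vertices to lower the spectral radius of the adjacency matrix is a known immunization problem \cite{SAPV}. Our parameter is its random-walk analogue.

\item {\bf Influential minorities:}
A small and widely observed group obstructs learning in several other models, beginning with the ``royal family'' of Bala and Goyal \cite{BG}; see also \cite{GJ,MST}. Here the size of that group determines the error exponent.
\end{itemize}
Technical ideas taken from elsewhere are credited where they are used.

\section{Model}
The learning model is that of \cite{SZL}. We recall it and then define elites.

\subsubsection*{\bf Social group}
The agents are the vertices $V=[N]$, $N\ge2$, of a connected simple undirected graph $G_N$. We write $v\sim w$ for adjacency, $d_v$ for the degree, $\delta=\min_vd_v$, $\Delta=\max_vd_v$, and $\vol(U)=\sum_{v\in U}d_v$. The random-walk matrix is $P(v,w)=\one\{v\sim w\}/d_v$, and $P(v,U)=\sum_{w\in U}P(v,w)$. It is self-adjoint with norm one for the inner product
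\[
\ip fg=\sum_vd_vf_vg_v,\qquad \|f\|^2=\ip ff .
\]

\subsubsection*{\bf Learning goal}
Arms $a_1,\dots,a_K$, with $K\geq 2$, give independent Bernoulli rewards with means $p_1>p_2\ge\dots\ge p_K$. The goal is that all agents eventually pull only $a_1$. We assume $p_2>0$ and put
\[
\theta=p_2/p_1\in(0,1).
\]

\subsubsection*{\bf Bounded memory and learning dynamics}
Agent $v$ stores $M_v\in\{0,1,\dots,K\}$. It \emph{prefers} $a_k$ if $M_v=k\geq 1$ and is \emph{undecided} if $M_v=0$. Fix $\mu\in[0,1]$. At each tick of its own rate-$\lambda$ Poisson clock, the agent takes two steps.
\begin{enumerate}
\item {\bf Sampling}: If undecided, with probability $\mu$ it pulls a uniformly random arm. In all other cases it picks a uniformly random neighbor and pulls the arm that this neighbor prefers, if there is one.
\item {\bf Adopting}: If it pulled $a_k$ and received reward $1$, it sets $M_v=k$.
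\end{enumerate}
The outcome does not depend on $\lambda$, so we choose the time unit to make $\lambda p_1=1$.

\subsubsection*{\bf System state}
Let $S=S(t)$ be the set of agents who prefer $a_1$, and let $B=B(t)$ be the set of agents who prefer another arm. The \emph{failure event} $F^N$ is the event that $S(t)$ never equals $V$. Let $r_v^+$ be the rate at which $v\notin S$ joins $S$, and $r_v^-$ the rate at which $v\in S$ leaves it. An undecided agent has $r_v^+=\mu/K+(1-\mu)P(v,S)$. Hence
\begin{equation}\label{eq:rates}
r_v^+=P(v,S)\ \ (v\in B),\qquad
r_v^+\ge\min\{P(v,S),1/K\}\ \ (v\notin S),\qquad
r_v^-\le\theta P(v,B)\ \ (v\in S).
\end{equation}

\subsubsection*{\bf Elites}
For $U\subseteq V$ let $\rho(U)$ be the spectral radius of $(P(v,w))_{v,w\in U}$, with $\rho(\emptyset)=0$. The degrees in this submatrix are those of $G_N$. For $U\neq\emptyset$,
\[
\rho(U)=\max\{\ip f{Pf}:\ f\ge0,\ \|f\|=1,\ \supp f\subseteq U\}.
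\]
For $\alpha\in[0,1)$, a set $H$ is an \emph{$\alpha$-elite} if $\rho(V\setminus H)\le\alpha$. We define
\[
\tau_\alpha=\tau_\alpha(G_N)=\min\{|H|:\ H\text{ is an $\alpha$-elite}\}.
\]
This is nonincreasing in $\alpha$, and $\tau_0$ is the vertex cover number. Every $\alpha$-elite satisfies $\vol(V)=\ip{\one}{P\one}\le\alpha\vol(V)+2\vol(H)$, that is,
\begin{equation}\label{eq:elitevol}
\vol(H)\ge\tfrac{1-\alpha}{2}\vol(V).
\end{equation}
In particular, $\tau_\alpha\geq(1-\alpha)N/2$ on regular graphs.

\section{Main Results}
Subsection~\ref{sec:learn} bounds the failure probability from above, and Subsection~\ref{sec:fail} bounds it from below. Subsection~\ref{sec:match} combines the bounds and examines their sharpness.

\subsection{Learnability}\label{sec:learn}
We begin with deterministic initial states and a simple bound that needs no regularity.

\begin{theorem}\label{thm:volume}
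For every connected graph, every $\mu\in[0,1]$ and every initial state,
\[
\PP(F^N)\le\theta^{\,\vol(S(0))/\Delta}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:volume}.

\begin{remark}
On regular graphs this is \cite[Theorem 4.1]{SZL}. In general, $|S(0)|\ge c_0N$ gives $\vol(S(0))/\Delta\ge c_0N\delta/\Delta$. So the group learns with high probability if $\Delta=o(N)$, and also if $\delta\to\infty$.
\end{remark}

A single agent of high degree can make Theorem~\ref{thm:volume} very weak, even if that agent has little influence. The next result avoids this loss. For $c>0$ put
\[
\chi_c=\min\Big\{1,\ \frac{\delta e^{c\delta}}{\Delta}\Big\}.
\]

\begin{theorem}\label{thm:learn}
Let $\alpha\in(\theta,1)$. There is $c\in(0,1)$, depending only on $\alpha$, $\theta$ and $K$, with the following property. Every connected graph has an $\alpha$-elite $H$ such that, for every $\mu\in[0,1]$ and every initial state,
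\[
\PP(F^N)\le\exp\big(-c\,\chi_c\,|S(0)\cap H|\big).
\]
\end{theorem}
The proof packs the graph with subgroups, each of which can sustain the best arm against hostile outsiders. The agents whose capacity the packing exhausts form the elite. See Appendix~\ref{app:learn}.

Call a sequence $(G_N)$ \emph{moderate} if $\inf_N\chi_c(G_N)>0$ for every $c>0$. This holds if $\Delta/\delta$ is bounded, and also if $\delta/\log N\to\infty$. The same proof extends the $e^{-\Omega(N)}$ bound of \cite{SZL} to heavy-tailed degrees.

\begin{corollary}\label{cor:heavy}
Let $(G_N)$ be moderate, and suppose that
\[
\lim_{R\to\infty}\ \sup_N\ \frac{\vol(\{v:d_v>R\delta\})}{N\delta}=0 .
\]
Then for each $c_0\in(0,1]$ there is $c>0$ such that $\PP(F^N)\le e^{-cN}$ from every initial state with $|S(0)|\ge c_0N$.
\end{corollary}

\paragraph{\bf Generalizations}
We call a random start \emph{admissible} if the $M_v(0)$ are i.i.d.\ with a law $q=(q_0,\dots,q_K)$ such that either $\mu q_0>0$, or $q_0=0$ and $q_1q_2>0$. The blank start $q_0=1$ is admissible when $\mu>0$. For an admissible start, the \emph{failure exponent} is
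\[
I(G_N)=-\log\PP(F^N).
\]
The following variant of \cite[Lemma 4.3]{SZL} transfers the bounds above to such starts. It is proved in Appendix~\ref{app:volume}.

\begin{lemma}\label{lem:start}
For an admissible start there are $\pi_1,\pi_2>0$, not depending on the graph, such that:
\begin{enumerate}
\item[(i)] For each $k\in\{1,2\}$ there is a random set $\Gamma_k$, determined by the history up to time $1$, which contains each agent independently with probability $\pi_k$, and whose members all prefer $a_k$ at time $1$.
\item[(ii)] If $h\in[0,1]^V$ and $\PP(F^N)\le\exp(-\sum_{v\in S(0)}h_v)$ from every deterministic initial state, then $I(G_N)\ge\frac{\pi_1}{2}\sum_vh_v$.
\end{enumerate}
\end{lemma}
For instance, Theorem~\ref{thm:volume} allows $h_v=(1-\theta)d_v/\Delta$, so
\begin{equation}\label{eq:Ivol}
I(G_N)\ge\frac{\pi_1(1-\theta)}{2}\cdot\frac{\vol(V)}{\Delta}.
\end{equation}

\subsection{Failure Caused by an Elite}\label{sec:fail}

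\begin{theorem}\label{thm:fail}
Fix an admissible start and $\alpha\in[0,\theta)$. There is $C>0$, depending only on $\alpha,q,\mu$ and $p_1,\dots,p_K$, such that for every connected graph and every $\alpha$-elite $H$,
\[
\PP(\text{all agents eventually prefer }a_2)\ge
\exp\left(-C|H|\Big(1+\frac1\delta\log\frac{\max_{v\in H}d_v}{\min_{v\in H}d_v}\Big)\right).
\]
\end{theorem}

If the elite keeps to $a_2$, the other arms die out in time $O(\log N)$. Forcing the whole elite to wait that long could cost $|H|\log N$ in the exponent. We therefore hold its high-degree members first and its low-degree members later. The difficulty is that $a_2$ may have become rare near the later members by the time their turn comes. We show that it can be brought back at a bounded average cost per agent. The proof is in Appendix~\ref{app:fail}.

\begin{remark}
Consider the complete bipartite graph with sides of sizes $h\le n$. Theorem~\ref{thm:fail} and \eqref{eq:Ivol} give $I=\Theta(h)$. In particular, the failure probability on stars is bounded away from zero.
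\end{remark}

\subsection{Learnability vs Failure: the Exponent}\label{sec:match}
Apply Theorem~\ref{thm:learn} with $\alpha=\theta+\eps$, Lemma~\ref{lem:start}(ii) with $h=c\chi_c\one_H$, and Theorem~\ref{thm:fail} with $\alpha=\theta-\eps$. After decreasing $c$, we obtain the main result.

\begin{theorem}\label{thm:main}
Fix an admissible start and $0<\eps<\min\{\theta,1-\theta\}$. There are $c,C>0$, depending only on $\eps,q,\mu$ and $p_1,\dots,p_K$, such that every connected graph satisfies
\[
c\,\min\Big\{1,\frac{\delta e^{c\delta}}{\Delta}\Big\}\,\tau_{\theta+\eps}
\;\le\;I(G_N)\;\le\;
C\Big(1+\frac{\log(\Delta/\delta)}{\delta}\Big)\tau_{\theta-\eps}.
\]
In particular, if $\Delta\le\delta e^{c\delta}$, then $c\,\tau_{\theta+\eps}\le I(G_N)\le C(1+c)\,\tau_{\theta-\eps}$.
\end{theorem}

This decides when the failure probability is exponentially small in $N$, except at one value of $\theta$.

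\begin{corollary}\label{cor:threshold}
Let $(G_N)$ be moderate, fix an admissible start, and put
\[
\alpha^*=\sup\{\alpha\in[0,1):\ \liminf_N\tau_\alpha(G_N)/N>0\},\qquad\sup\emptyset=0.
\]
\begin{itemize}
\item If $\theta<\alpha^*$, there are $c>0$ and $c_0<1$ such that $\PP(F^N)\le e^{-cN}$, both for the admissible start and from every initial state with $|S(0)|\ge c_0N$.
\item If $\theta>\alpha^*$, then $\PP(F^N)\ge e^{-o(N)}$ along a subsequence, both for the admissible start and, for each $c_0<1$, from some initial state with $|S(0)|\ge c_0N$.
\end{itemize}
\end{corollary}

Two examples show that the level $\theta$ and the degree condition reflect real behavior of the dynamics. The corollary and the examples are proved in Appendix~\ref{app:examples}.

\begin{example}\label{ex:royal}
Take a $d$-regular graph on $n$ agents, with $\log n\ll d\ll n$. Add $d$ hubs, each adjacent to exactly these $n$ agents. Then
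\[
I(G_N)=\Theta(N)\ \text{ if }p_1>2p_2,\qquad I(G_N)=\Theta(d)\ \text{ if }p_1<2p_2 .
\]
Thus a small change in the rewards can change the order of the exponent. The bound \eqref{eq:Ivol} gives only $\Omega(d)$ in both cases.
\end{example}

\begin{example}\label{ex:cliques}
Take disjoint cliques of size $d\ge2$ and one hub adjacent to all other agents, so that $\delta=d$ and $\Delta=N-1$. Then
\[
\tau_\alpha\ge(1-\alpha-1/d)(N-1),\qquad I(G_N)\le e^{Cd},
\]
where $C$ does not depend on $d$ or $N$. If $d$ is a small multiple of $\log N$, then $\tau_\alpha=\Theta(N)$ for every $\alpha<1$, and yet $I(G_N)\le\sqrt N$. So the factor $\chi_c$ in Theorem~\ref{thm:main} is necessary, up to the value of $c$.
\end{example}

\section{Concluding Remarks}
For the dynamics of \cite{SZL}, the number of agents who effectively guard against failure is the size of the smallest elite at level $p_2/p_1$. We proved this up to constant factors and an arbitrarily small change of level, on all connected graphs with $\Delta\le\delta e^{c\delta}$. The constants were not optimized, and our $c$ is exponentially small in $1/\eps$. Two questions remain open. Outside this degree range our bounds need not match, and Example~\ref{ex:cliques} shows that another parameter is needed there. Also, we have determined the exponent for blank and i.i.d.\ starts, but not for each deterministic initial state.

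\begin{thebibliography}{99}\small
\bibitem{AC} H.~W. Alt and L.~A. Caffarelli. Existence and regularity for a minimum problem with free boundary. \emph{J. Reine Angew. Math.} 325, 1981.
\bibitem{ARS} T.~Antal, S.~Redner and V.~Sood. Evolutionary dynamics on degree-heterogeneous graphs. \emph{Phys. Rev. Lett.} 96, 188104, 2006.
\bibitem{BG} V.~Bala and S.~Goyal. Learning from neighbours. \emph{Rev. Econ. Stud.} 65, 1998.
\bibitem{BE} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms} 2, 1981.
\bibitem{BBCP} L.~Becchetti, V.~Bonifaci, E.~Cruciani and F.~Pasquale. On a voter model with context-dependent opinion adoption. arXiv:2305.07377, 2023.
\bibitem{BGKM} P.~Berenbrink, G.~Giakkoupis, A.-M. Kermarrec and F.~Mallmann-Trenn. Bounds on the voter model in dynamic networks. arXiv:1603.01895, 2016.
\bibitem{CKV} L.~E. Celis, P.~M. Krafft and N.~K. Vishnoi. A distributed learning dynamics in social groups. \emph{PODC}, 2017.
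\bibitem{CH} T.~M. Cover and M.~E. Hellman. The two-armed-bandit problem with time-invariant finite memory. \emph{IEEE Trans. Inform. Theory} 16, 1970.
\bibitem{GMT} A.~Ganesh, L.~Massouli\'e and D.~Towsley. The effect of network topology on the spread of epidemics. \emph{INFOCOM}, 2005.
\bibitem{Gia} G.~Giakkoupis. Amplifiers and suppressors of selection for the Moran process on undirected graphs. arXiv:1611.01585, 2016.
\bibitem{GLR} L.~A. Goldberg, J.~Lapinskas and D.~Richerby. Phase transitions of the Moran process and algorithmic consequences. arXiv:1804.02293, 2018.
\bibitem{GJ} B.~Golub and M.~O. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{Amer. Econ. J.: Microeconomics} 2, 2010.
\bibitem{HBR} C.~Hadjichrysanthou, M.~Broom and J.~Rycht\'a\v{r}. Evolutionary games on star graphs under various updating rules. \emph{Dyn. Games Appl.} 1, 2011.
\bibitem{Hay} T.~P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. \emph{FOCS}, 2006.
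\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Maz} V.~Maz'ya. \emph{Sobolev Spaces}. Springer, 1985.
\bibitem{MMP} P.~Michel, S.~Mischler and B.~Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.} 84, 2005.
\bibitem{MST} E.~Mossel, A.~Sly and O.~Tamuz. Strategic learning and the topology of social networks. \emph{Econometrica} 83, 2015.
\bibitem{SAPV} S.~Saha, A.~Adiga, B.~A. Prakash and A.~Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. arXiv:1501.06614, 2015.
\bibitem{SZL} L.~Su, M.~Zubeldia and N.~Lynch. Collaboratively learning the best option on graphs, using bounded local memory. arXiv:1811.03968, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:volume}}\label{app:volume}
Both learnability theorems use the following criterion.

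\begin{lemma}\label{lem:super}
Let $\Phi:2^V\to[0,\infty)$ satisfy $\Phi(\emptyset)=0$. If $e^{-\Phi(S(t))}$ has nonpositive drift in every state, then $\PP(F^N)\le e^{-\Phi(S(0))}$.
\end{lemma}
\begin{proof}
By \eqref{eq:rates} and connectivity, $S=V$ can be reached from every state with $S\ne\emptyset$. The chain is finite, so almost surely on $F^N$ the set $S(t)$ is empty at some time. At that time the nonnegative supermartingale $e^{-\Phi(S(t))}$ equals $1$. The maximal inequality gives the claim.
\end{proof}

Take $e^{-\Phi(S)}=\theta^{\vol(S)/\Delta}$. Updates of undecided agents cannot increase this quantity. Every other change of $S$ comes from an edge between some $v\in S$ and some $w\in B$. The contribution of this edge to the drift, divided by $e^{-\Phi(S)}$, is at most
\[
\frac{\theta^{d_w/\Delta}-1}{d_w}+\frac{\theta\,(\theta^{-d_v/\Delta}-1)}{d_v}
\le\frac{\theta-1}{\Delta}+\frac{\theta(\theta^{-1}-1)}{\Delta}=0 .
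\]
Here we used $x^s-1\le s(x-1)$ for $x>0$ and $s\in[0,1]$. Lemma~\ref{lem:super} proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:start}}
If $\mu q_0>0$, put $v$ in $\Gamma_k$ when it starts undecided, its clock ticks exactly once in $[0,1]$, and at that tick it selects $a_k$ by uniform sampling and is rewarded. Then $\pi_k=q_0\lambda e^{-\lambda}\mu p_k/K$. If $q_0=0$, put $v$ in $\Gamma_k$ when it starts with $a_k$ and its clock does not tick in $[0,1]$. Then $\pi_k=q_ke^{-\lambda}$. These events involve only the agent's own randomness, which proves (i).

For (ii), use the Markov property at time $1$ and $1-e^{-h_v}\ge h_v/2$:
\[
\PP(F^N)\le\EE\exp\Big(-\sum_{v\in\Gamma_1}h_v\Big)
=\prod_v\big(1-\pi_1(1-e^{-h_v})\big)\le\exp\Big(-\frac{\pi_1}2\sum_vh_v\Big).
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}
Let $\beta,\kappa\in(0,1)$. A \emph{$(\beta,\kappa)$-profile} is a nonzero function $\phi:V\to\{0\}\cup[\kappa,1]$ with $P\phi\ge\beta\phi$. A \emph{packing} is a finite list of such profiles $\phi^j$, with weights $b_j>0$, whose \emph{load}
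\[
m_v=d_v\sum_jb_j\phi^j_v
\]
is at most $1$ at every vertex. We need two lemmas, which are proved in the next two subsections.

\begin{lemma}\label{lem:profile}
Let $0<\beta<\alpha<1$ and $\kappa=e^{-2/(\alpha-\beta)}$. Every set $U$ with $\rho(U)\ge\alpha$ contains the support of a $(\beta,\kappa)$-profile.
\end{lemma}

\begin{lemma}\label{lem:packing}
Let $\beta\in(\theta,1)$ and $\kappa\in(0,1)$. There is $c\in(0,1)$, depending only on $\beta,\kappa,\theta,K$, such that for every packing and every initial state,
\[
\PP(F^N)\le\exp\Big(-c\,\chi_c\sum_{v\in S(0)}m_v\Big).
\]
\end{lemma}

To prove the theorem, take $\beta=(\alpha+\theta)/2$ and $\kappa$ as in Lemma~\ref{lem:profile}. We build a packing greedily, as in the primal--dual method for covering problems \cite{BE}. Start with the empty list. While $U=\{v:m_v<1\}$ has $\rho(U)>\alpha$, add a profile supported in $U$, with the largest weight that keeps all loads at most $1$. Each round removes a vertex from $U$, so the procedure stops. At that point $H=\{v:m_v=1\}$ is an $\alpha$-elite, and $\sum_{v\in S(0)}m_v\ge|S(0)\cap H|$. Lemma~\ref{lem:packing} finishes the proof.\qed

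\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}
We maximize a quadratic form with a penalty on the support, in the spirit of \cite{AC}. For arbitrary $\beta,\kappa\in(0,1)$, define
\begin{align}
\mathcal J(\phi)&=\ip\phi{P\phi}-\beta\|\phi\|^2-\kappa^2\vol(\supp\phi)\notag\\
&=(1-\beta)\|\phi\|^2-\sum_{\text{edges }vw}(\phi_v-\phi_w)^2-\kappa^2\vol(\supp\phi).\label{eq:J}
\end{align}
This function is upper semicontinuous, so it has a maximizer $\phi$ on $\{0\le\phi\le\one_U\}$.

\paragraph{A nonzero maximizer is a profile.}
Suppose $\phi_v>0$. The graph has no loops, so $s=\phi_v$ maximizes
\[
2s(P\phi)_v-\beta s^2-\kappa^2\one\{s>0\}\qquad\text{over }s\in[0,1].
\]
If $\phi_v=1$, this forces $(P\phi)_v\ge\beta$. If $\phi_v<1$, it forces $(P\phi)_v=\beta\phi_v$, and comparison with $s=0$ gives $\beta\phi_v^2\ge\kappa^2$. In both cases $\phi_v\ge\kappa$ and $(P\phi)_v\ge\beta\phi_v$.

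\paragraph{The maximum is positive.}
Now assume the hypotheses of the lemma. Choose $f\ge0$ supported in $U$ with $\|f\|=1$ and $\sum_{\text{edges}}(f_v-f_w)^2\le1-\alpha$. We average over truncations of $f$, as in capacitary inequalities \cite{Maz}. For $t>0$ put $f^t=\min\{1,(f/t-\kappa)_+\}$, and let $\ell=\log(1+1/\kappa)\ge2/(\alpha-\beta)$. Direct integration gives
\[
\int_0^\infty(f_v^t)^2\,t\,dt=\Big(\ell-\frac1{1+\kappa}\Big)f_v^2,\qquad
\int_0^\infty\kappa^2\one\{f^t_v>0\}\,t\,dt=\frac{f_v^2}2 .
\]
If $f_v\ge f_w$, the Cauchy--Schwarz inequality gives
\[
(f^t_v-f^t_w)^2\le\frac{f_v-f_w}{t^2}\int_{f_w}^{f_v}\one\{\kappa<s/t<1+\kappa\}\,ds,
\]
so $\int_0^\infty(f^t_v-f^t_w)^2\,t\,dt\le\ell(f_v-f_w)^2$. By \eqref{eq:J},
\[
\int_0^\infty\mathcal J(f^t)\,t\,dt\ge(1-\beta)(\ell-1)-(1-\alpha)\ell-\tfrac12\ge(\alpha-\beta)\ell-\tfrac32>0 .
\]
Hence $\mathcal J(f^t)>0=\mathcal J(0)$ for some $t$, and the maximizer is nonzero.\qed

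\subsection{Proof of Lemma \ref{lem:packing}}
Choose $\eta\in(0,1/K]$ with $\theta e^{3\eta}\le\beta-\eta$. Put $\Lambda=\eta^2\kappa\delta$ and $\xi=e^{\eta-\Lambda/2}$. Define a nonincreasing function on $[0,\infty)$ by
\[
\psi(z)=e^{-\Lambda(z-1/2)_+}\,\one\{z<1\}.
\]
Treating the cases $z<1$ and $z\ge1$ separately, we get
\begin{equation}\label{eq:psi}
\psi(z-h)\le e^\eta\psi(z)+\xi\qquad\text{for }0\le h\le\min\{z,\,1/(\eta\kappa\delta)\}.
\end{equation}

\paragraph{Step 1: the potential of one profile.}
Let $\phi$ be a profile with support $T$. Put $y=P\one_{S\cap T}$, so that $n_w=d_wy_w$ is the number of neighbors of $w$ in $S\cap T$. Define
\[
\Psi(S)=\sum_{w\in T}\phi_w\sum_{n=0}^{n_w-1}\psi\Big(\frac{n}{\eta d_w\phi_w}\Big).
\]
Since $\psi=1$ on $[0,1/2]$, the inner sum is at least $\min\{n_w,\eta d_w\phi_w/2\}\ge\eta\kappa n_w/2$. Therefore
\begin{equation}\label{eq:size}
\Psi(S)\ge\frac{\eta\kappa}2\ip{\phi}{P\one_{S\cap T}}\ge\frac{\eta\kappa\beta}2\sum_{v\in S}d_v\phi_v .
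\end{equation}
For $w\in T$ let $z_w=\min\{1,y_w/(\eta\phi_w)\}$ and $g_w=\phi_w\psi(z_w)$. Let $g=0$ outside $T$, and put
\[
X=\ip gy=\sum_{v\in S\cap T}d_v(Pg)_v\ge0 .
\]
A change of $S$ at a vertex outside $T$ does not affect $\Psi$. A change at $v\in T$ alters $\Psi$ by at most $d_v$. More precisely, adding $v\in T$ to $S$ raises $\Psi$ by $d_v(Pg)_v$. By \eqref{eq:psi}, removing $v\in S\cap T$ lowers it by at most $e^\eta d_v(Pg)_v+\xi d_v$.

\paragraph{Step 2: gains and losses.}
For a nondecreasing function of $S$, call the sum of its upward jumps, weighted by their rates, its \emph{gain}. Define its \emph{loss} in the same way from the sizes of the downward jumps. Since $r_v^-\le\theta$,
\begin{equation}\label{eq:loss}
\mathrm{loss}(\Psi)\le\theta e^\eta X+\xi\sum_{v\in S\cap T}d_vr_v^- .
\end{equation}
By \eqref{eq:rates} and $\eta\le1/K$, every $v\in T\setminus S$ has $r_v^+\ge\min\{y_v,\eta\}\ge\eta\phi_vz_v$. Using $\phi_vz_v\le1$ for $v\in S\cap T$, we obtain
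\[
\mathrm{gain}(\Psi)\ge\eta\sum_{v\in T}d_v(Pg)_v\phi_vz_v-\eta X
=\eta\sum_{v,w\in T:\,v\sim w}\phi_v\phi_w\,z_v\psi(z_w)-\eta X ,
\]
where the last sum is over ordered pairs. We symmetrize this sum, as in the relative entropy method for linear growth models \cite{MMP}. As $\psi$ is nonincreasing,
\[
z_v\psi(z_w)+z_w\psi(z_v)\ge z_v\psi(z_v)+z_w\psi(z_w).
\]
Hence
\[
\eta\sum_{v,w\in T:\,v\sim w}\phi_v\phi_w\,z_v\psi(z_w)
\ge\eta\sum_{w\in T}d_w(P\phi)_w\,z_wg_w
\ge\beta\sum_{w\in T}d_w(\eta\phi_wz_w)g_w=\beta X .
\]
The last equality holds because $g_w>0$ implies $z_w<1$, and then $\eta\phi_wz_w=y_w$. Thus
\begin{equation}\label{eq:gain}
\mathrm{gain}(\Psi)\ge(\beta-\eta)X .
\end{equation}

\paragraph{Step 3: the full potential.}
The drift of the volume will pay for the error term in \eqref{eq:loss}. Let $\Psi_j,X_j,T_j$ correspond to $\phi^j$. Set $\omega=\min\{1,\eta\delta/(\xi\Delta)\}$ and
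\[
\Phi(S)=\frac\eta2\Big(\frac{\vol(S)}\Delta+\omega\kappa\sum_jb_j\Psi_j(S)\Big).
\]
Every vertex satisfies
\begin{equation}\label{eq:cap}
\kappa\sum_{j:\,v\in T_j}b_jd_v\le m_v\le1,
\end{equation}
so every jump of $\Phi$ has size at most $\eta$.

Let $\partial$ be the number of edges between $S$ and $B$. By \eqref{eq:rates}, $\vol(S)$ has gain at least $\partial$ and loss at most $\theta\partial$. Also $\sum_{v\in S}r_v^-\le\theta\partial/\delta$. By \eqref{eq:cap}, the error terms add up to
\[
\omega\kappa\sum_jb_j\,\xi\sum_{v\in S\cap T_j}d_vr_v^-\le\frac{\omega\xi\theta\partial}{\delta}\le\frac{\eta\theta\partial}{\Delta}.
\]
Write $A=\frac\eta2\big(\partial/\Delta+\omega\kappa\sum_jb_jX_j\big)\geq 0$. From \eqref{eq:loss}, \eqref{eq:gain} and $1+\eta\le e^\eta$,
\[
\mathrm{gain}(\Phi)\ge(\beta-\eta)A,\qquad\mathrm{loss}(\Phi)\le\theta e^\eta A .
\]
For $s\in[0,\eta]$ we have $1-e^{-s}\ge e^{-\eta}s$ and $e^s-1\le e^\eta s$. So the drift of $e^{-\Phi}$, divided by $e^{-\Phi}$, is at most
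\[
-e^{-\eta}(\beta-\eta)A+\theta e^{2\eta}A\le0 ,
\]
and Lemma~\ref{lem:super} applies.

Finally, let $c=\eta^3e^{-\eta}\kappa^2\beta/4$. Then $c\le\eta^2\kappa/2$, which gives $\omega\ge\eta e^{-\eta}\chi_c$. By \eqref{eq:size}, $\Phi(S)\ge c\chi_c\sum_{v\in S}m_v$.\qed

\subsection{Proof of Corollary \ref{cor:heavy}}
Take $\beta=(1+\theta)/2$ and $\kappa^2=(1-\beta)/2$. Let $U=\{v:d_v\le R\delta\}$, let $\phi$ maximize $\mathcal J$ on $\{0\le\phi\le\one_U\}$, and let $T=\supp\phi$. By \eqref{eq:J},
\[
\kappa^2\vol(T)\ge\mathcal J(\phi)\ge\mathcal J(\one_U)\ge\kappa^2\vol(U)-\vol(V\setminus U).
\]
Hence $|V\setminus T|\le(1+\kappa^{-2})\vol(V\setminus U)/\delta$. Fix $R$ so that this is at most $c_0N/2$ for all $N$. Then $\phi\ne0$, so $\phi$ is a profile by the first part of Appendix~\ref{app:profile}. With weight $1/(R\delta)$ it forms a packing whose load is at least $\kappa/R$ on $T$. Since $|S(0)\cap T|\ge c_0N/2$, Lemma~\ref{lem:packing} gives the result.\qed

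\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}
We compare the dynamics with a monotone two-state process, pin selected agents in that process, and bound the probability that the pinning was never needed. In this appendix $C$ denotes constants that depend only on $\alpha,q,\mu,p_1,\dots,p_K$.

\paragraph{The comparison process.}
Move the time origin to time $1$, so that all agents in the set $\Gamma_2$ of Lemma~\ref{lem:start} initially prefer $a_2$. Generate the later dynamics from the following independent Poisson processes, where $(w,v)$ ranges over ordered pairs of neighbors.
\begin{itemize}
\item \emph{Up-arrows} $w\to v$ have rate $1/d_v$. If $M_w=k\notin\{0,2\}$, then $v$ adopts $a_k$ with probability $p_k/p_1$.
\item \emph{Down-arrows} $w\to v$ have rate $\theta/d_v$. If $M_w=2$, then $v$ adopts $a_2$.
\item \emph{Marks} of type $k$ at $v$ have rate $\mu p_k/(Kp_1)$. If $v$ is undecided, it adopts $a_k$.
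\end{itemize}
An undecided agent ignores each arrow independently with probability $\mu$. These rules give the correct transition rates.

Set $\sigma_v=0$ for $v\in\Gamma_2$. For other $v$, let $\sigma_v$ be the time of the first mark at $v$. If $\mu=0$, no agent is undecided, and we use an independent exponential variable of rate $1$ in place of that time. In either case $v$ is decided from time $\sigma_v$ on. The $\sigma_v$ are i.i.d.\ and independent of the arrows. They satisfy $\PP(\sigma_v=0)=\pi_2$ and $\PP(\sigma_v>t)\le e^{-\nu t}$, where $\nu>0$ does not depend on the graph.

Define $u(t)\in\{0,1\}^V$ by $u_v(0)=\one\{\sigma_v>0\}$ and two update rules. An up-arrow $w\to v$ replaces $u_v$ by $\max\{u_v,u_w\}$. A down-arrow $w\to v$ at a time $t\ge\sigma_v$ replaces $u_v$ by $\min\{u_v,u_w\}$. Induction over the arrows and marks shows that
\[
u_v(t)=0\quad\Longrightarrow\quad M_v(t)=2 .
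\]
It therefore suffices to bound from below the probability that $u$ \emph{dies out}, that is, reaches the absorbing state $0$.

\paragraph{Pinning.}
Given deterministic times $t_v^*\in[1,\infty]$, let $\tilde u$ follow the same rules as $u$, except that $\tilde u_v$ is set to $0$ at time $t_v^*$ and kept there. Put
\[
x(t)=\EE\,\tilde u(t),\qquad
\mathcal A=\{\tilde u_v(t_v^*-)=0\text{ whenever }t_v^*<\infty\},\qquad
\mathcal H=\sum_v\int_{t_v^*}^\infty(Px(t))_v\,dt .
\]

\begin{lemma}\label{lem:pin}
If $\tilde u$ dies out almost surely, then $\PP(u\text{ dies out})\ge\PP(\mathcal A)\,e^{-\mathcal H}$.
\end{lemma}

\paragraph{The schedule.}
Put $\eps=(\theta-\alpha)/2$, $\zeta=\eps^4/64$ and $\gamma=\min\{\eps/2,\nu\}$. Let $D=\max_{v\in H}d_v$. For integers $j\ge0$ define
\[
H_j=\{v\in H:\ 2^{-j-1}D<d_v\le2^{-j}D\},\qquad t_j=1+\frac{j\log2}{\gamma}.
\]
Then $t_{j+1}-t_j\ge1$, and $H_j=\emptyset$ for $j>J:=\lfloor\log_2(D/\min_{v\in H}d_v)\rfloor$. Write $H_{\le j}$ and $H_{>j}$ for the corresponding unions.

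Call a set $Q$ \emph{self-supporting} if $P^2(v,Q)\ge\zeta$ for all $v\in Q$. Unions preserve this property, so $H_{\le j}$ has a largest self-supporting subset $Q_j$, which may be empty. These sets increase with $j$ and are constant for $j\geq J$. Let $Q_{-1}=\emptyset$. We set $t_v^*=t_j$ for $v\in Q_j\setminus Q_{j-1}$, and $t_v^*=\infty$ for $v\notin Q_J$.

\begin{lemma}\label{lem:hold}
For this schedule, $\tilde u$ dies out almost surely and $\mathcal H\le C|H|$.
\end{lemma}

\begin{lemma}\label{lem:seed}
For this schedule, $\PP(\mathcal A)\ge\exp\big(-C|H|(1+J/\delta)\big)$.
\end{lemma}

The three lemmas together give Theorem~\ref{thm:fail}. We prove them in turn.

\subsection{Proof of Lemma \ref{lem:pin}}
Call an event \emph{favorable} if it is preserved by deleting up-arrows, adding down-arrows and decreasing the $\sigma_v$. We use the Harris--FKG inequality \cite[Theorem 20.4]{LP}: if two bounded functions of a Poisson process both increase with the points in a given set and decrease with the points outside it, their covariance is nonnegative. Apply this conditionally on $(\sigma_v)$, and then apply Harris's inequality for monotone functions of the independent variables $\sigma_v$. By induction, any finite family of favorable events satisfies
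\begin{equation}\label{eq:fkg}
\PP\Big(\bigcap_i\mathcal E_i\Big)\ge\prod_i\PP(\mathcal E_i).
\end{equation}

Let $\mathcal B$ be the event that no up-arrow $w\to v$ occurs at a time $t\ge t_v^*$ with $\tilde u_w(t)=1$. Each of the three operations above can only lower $\tilde u$, so $\mathcal A$ and $\mathcal B$ are favorable. The up-arrows into $v$ after time $t_v^*$ play no part in the construction of $\tilde u$, so they are independent of it. By Jensen's inequality,
\[
\PP(\mathcal B)=\EE\exp\Big(-\sum_v\int_{t_v^*}^\infty(P\tilde u(t))_v\,dt\Big)\ge e^{-\mathcal H}.
\]
On $\mathcal A\cap\mathcal B$ the pinning never alters a value, so $u=\tilde u$. Now apply \eqref{eq:fkg}.\qed

\subsection{Proof of Lemma \ref{lem:hold}}
\paragraph{Step 1: the agents left out of $Q_j$ have little influence.}
We claim that
\begin{equation}\label{eq:leftover}
\|Pf\|\le\tfrac\eps2\|f\|\qquad\text{for all }f\ge0\text{ supported in }H_{\le j}\setminus Q_j .
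\end{equation}
This is a weighted form of the spectral bound for degenerate graphs; compare \cite{Hay}. Start from $Q=H_{\le j}$, and repeatedly delete a vertex $v$ with $P^2(v,Q)<\zeta$. No vertex of $Q_j$ is ever deleted, and the procedure ends at a self-supporting set, so it ends at $Q_j$. Order the deleted vertices by their time of deletion. Each of them satisfies $\sum_{w\succeq v}P^2(v,w)<\zeta$. The weights $k_{vw}=d_vP^2(v,w)$ are symmetric, so
\[
\|Pf\|^2\le2\sum_{v\preceq w}k_{vw}f_vf_w
\le2\Big(\sum_{v\preceq w}k_{vw}f_v^2\Big)^{1/2}\Big(\sum_{v,w}k_{vw}f_w^2\Big)^{1/2}
\le2\sqrt\zeta\,\|f\|^2 .
\]
Since $2\sqrt\zeta=\eps^2/4$, this is \eqref{eq:leftover}.

\paragraph{Step 2: the first moment.}
Let $t\in(t_j,t_{j+1})$. Then $x=0$ on $Q_j$. For $v\notin Q_j$, the drift of $\tilde u_v$ is
\[
(1-\tilde u_v)(P\tilde u)_v-\theta\,\one\{\sigma_v\le t\}\,\tilde u_v\big(1-(P\tilde u)_v\big)
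\le(P\tilde u)_v-\theta\tilde u_v+\one\{\sigma_v>t\},
\]
because $\theta\le1$. Thus $\dot x_v\le(Px)_v-\theta x_v+e^{-\nu t}$. Since $H$ is an $\alpha$-elite and $0\le x\le1$, \eqref{eq:leftover} gives
\[
\ip x{Px}\le\alpha\|x\|^2+2\ip x{P(x\one_H)}\le(\alpha+\eps)\|x\|^2+2\|x\|\sqrt{\vol(H_{>j})}.
\]
Put $\Sigma(t)=2\sqrt{\vol(H_{>j})}+e^{-\nu t}\sqrt{\vol(V)}$ on this interval. Using $\theta=\alpha+2\eps$, we get
\begin{equation}\label{eq:energy}
\frac d{dt}\|x\|^2\le-2\eps\|x\|^2+2\|x\|\Sigma\le-\eps\|x\|^2+\Sigma^2/\eps .
\end{equation}
At the times $t_j$, the norm $\|x\|$ can only jump down.

\paragraph{Step 3: summing over degree scales.}
Let $D_t=De^{-\gamma(t-1)}$, so that $d_v\le D_{t_j}<2d_v$ for $v\in H_j$. A vertex of $H_j$ contributes to the first term of $\Sigma(t)$ only while $t<t_j$. Also $\vol(V)\le CD|H|$ by \eqref{eq:elitevol}, and $\gamma\le\nu$. Hence
\[
\int_1^\infty\frac{\Sigma(t)^2}{D_t}\,dt
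\le8\sum_j\sum_{v\in H_j}\int_1^{t_j}\frac{d_v}{D_t}\,dt+\frac{2\vol(V)}{\gamma D}
\le\frac{8|H|}{\gamma}+\frac{2\vol(V)}{\gamma D}\le C|H| .
\]
Let $Y(t)=\|x(t)\|^2/D_t$. By \eqref{eq:energy} and $\gamma\le\eps/2$, we have $\dot Y\le-\frac\eps2Y+\Sigma^2/(\eps D_t)$ between the downward jumps. Moreover $Y(1)\le\vol(V)/D\le C|H|$. Integration yields
\[
\int_1^\infty Y(t)\,dt\le C|H| .
\]
In particular $\liminf_{t\to\infty}\|x(t)\|=0$. Since $\PP(\tilde u(t)\neq0)\le\sum_vx_v(t)$, the process $\tilde u$ dies out almost surely.

Finally, $t_v^*\ge t_j$ for $v\in H_j$, and $(Px)_v\le D_t/d_v+d_v(Px)_v^2/D_t$. Therefore
\[
\mathcal H\le\sum_j\sum_{v\in H_j}\int_{t_j}^\infty\frac{D_t}{d_v}\,dt+\int_1^\infty\frac{\|Px(t)\|^2}{D_t}\,dt
\le\frac{2|H|}\gamma+\int_1^\infty Y(t)\,dt\le C|H| .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:seed}}
Fix $j\le J$ and let $W=Q_j\setminus Q_{j-1}$. We show that
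\begin{equation}\label{eq:onescale}
\PP\big(\tilde u(t_j-)=0\text{ on }W\big)\ge\exp\big(-C|W|(1+j/\delta)\big).
\end{equation}
These events are favorable, and the sets $W$ are disjoint subsets of $H$, so \eqref{eq:fkg} then gives the lemma. The idea is to keep only $O(|W|/\delta)$ agents at $0$ from the beginning. During the last unit of time, the value $0$ spreads from them to all of $W$ in rounds of doubling.

\paragraph{Step 1: the intermediate sets.}
Let $r$ be the largest integer $r\ge0$ with $2^r\le\zeta\delta/32$, and let $r=0$ if there is none. In both cases $2^{-r}\le64/(\zeta\delta)$. We construct subsets $R_0=W,R_1,\dots,R_r$ of $W$ such that, for $1\le i\le r$,
\begin{equation}\label{eq:sets}
|R_i|\le2^{-i}|W|,\qquad
P^2(v,R_i\cup Q_{j-1})\ge\zeta2^{-i-2}\quad\text{for all }v\in R_{i-1}\setminus R_i .
\end{equation}
Given $R_{i-1}$, let $R'$ contain each element of $W$ independently with probability $h=2^{-i-1}$. For $v\in W$ put
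\[
\Xi_v=P^2(v,R')+hP^2(v,Q_{j-1})\le P^2(v,R'\cup Q_{j-1}).
\]
As $Q_j$ is self-supporting, $\EE\,\Xi_v=hP^2(v,Q_j)\ge h\zeta$. All entries of $P^2$ are at most $1/\delta$, so $\operatorname{Var}\Xi_v\le\EE\,\Xi_v/\delta$. Chebyshev's inequality gives
\[
\PP(\Xi_v<h\zeta/2)\le\frac4{\delta h\zeta}\le\frac14 .
\]
The set $R'\cup\{v\in R_{i-1}:\Xi_v<h\zeta/2\}$ therefore has expected size at most $h|W|+|R_{i-1}|/4\le2^{-i}|W|$. Fix an outcome of at most this size and call it $R_i$. It satisfies \eqref{eq:sets}.

\paragraph{Step 2: spreading the value $0$.}
Let $s_i=t_j-1+2^{-i}$. For $1\le i\le r$ let $L_i=[s_i,s_{i-1})$, an interval of length $2^{-i}$. The set $Q_{j-1}$ is pinned throughout these intervals. Consider the following favorable events.
\begin{enumerate}
\item[(a)] For each $v\in R_r$: $\sigma_v=0$, and no up-arrow enters $v$ during $[0,t_j)$.
\item[(b)] For each $i$ and $v\in R_{i-1}\cap R_i$: no up-arrow enters $v$ during $L_i$.
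\item[(c)] For each $i$ and $v\in R_{i-1}\setminus R_i$: there are $w\sim v$ and $w'\sim w$, with $w'\in R_i\cup Q_{j-1}$, such that
\begin{itemize}
\item a down-arrow $w'\to w$ occurs in the first half of $L_i$;
\item a down-arrow $w\to v$ occurs in the second half of $L_i$;
\item $\sigma_v=\sigma_w=0$, and no up-arrow enters $v$, $w$ or $w'$ during $L_i$.
\end{itemize}
\end{enumerate}
Suppose they all occur. By (a), $\tilde u(s_r-)=0$ on $R_r$. By (b) and (c), if $\tilde u(s_i-)=0$ on $R_i$, then $\tilde u(s_{i-1}-)=0$ on $R_{i-1}$. Hence $\tilde u(t_j-)=0$ on $W$.

An event of type (a) has probability $\pi_2e^{-t_j}$, and one of type (b) has probability at least $e^{-1}$. For (c), let $w$ be the origin of the first down-arrow into $v$ in the second half of $L_i$. Let $w'$ be the origin of the first down-arrow into $w$ in the first half. Given that both arrows exist, $w'$ has law $P^2(v,\cdot)$. The up-arrows and the $\sigma$'s are independent of the down-arrows, so the event has probability at least
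\[
\big(1-e^{-\theta2^{-i-1}}\big)^2\cdot\zeta2^{-i-2}\cdot\pi_2^2e^{-3}\ge e^{-Ci}.
\]
By \eqref{eq:fkg}, the negative logarithm of the probability in \eqref{eq:onescale} is at most
\[
|R_r|\Big(t_j+\log\frac1{\pi_2}\Big)+C\sum_{i=1}^ri\,|R_{i-1}|
\le\frac{C|W|(1+j)}{\delta}+C|W|\sum_{i\ge1}i\,2^{1-i}.
\]
This proves \eqref{eq:onescale}.\qed

\section{Proofs of Corollary \ref{cor:threshold} and the Examples}\label{app:examples}

\paragraph{Corollary \ref{cor:threshold}.}
Suppose $\theta<\alpha^*$, and take $\alpha\in(\theta,\alpha^*)$. There is $c'>0$ with $\tau_\alpha\ge c'N$ for all $N$. If $|S(0)|\ge(1-c'/2)N$, then $S(0)$ contains at least $c'N/2$ members of the elite of Theorem~\ref{thm:learn}. That theorem and Lemma~\ref{lem:start}(ii) give the first claim, since $\chi_c$ is bounded below.

Suppose $\theta>\alpha^*$, and take $\alpha\in(\alpha^*,\theta)$. Then $\tau_\alpha=o(N)$ along a subsequence. For a moderate sequence, $\log(\Delta/\delta)/\delta$ is bounded. So Theorem~\ref{thm:fail} gives $\PP(F^N)\ge e^{-o(N)}$ along this subsequence, for every admissible start. Given $c_0\in(0,1)$, apply this to $q_1=(1+c_0)/2$ and $q_2=1-q_1$. By Hoeffding's inequality, $|S(0)|<c_0N$ has probability $e^{-\Omega(N)}$. Hence some initial state with $|S(0)|\ge c_0N$ fails with probability at least $e^{-o(N)}$.\qed

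\paragraph{Example \ref{ex:royal}.}
Here $\delta=2d$ and $\Delta=n$, so the sequence is moderate. The hubs form a $\frac12$-elite, and $\vol(V)/\Delta=3d$. If $\theta>\frac12$, Theorem~\ref{thm:fail} and \eqref{eq:Ivol} give $I=\Theta(d)$.

Let $H$ be an $\alpha$-elite with $\alpha<\frac12$, and let $U$ be the set of non-hub agents outside $H$. Then
\[
dn-2d|H|\le\ip{\one_U}{P\one_U}\le\alpha\|\one_U\|^2\le2\alpha dn,
\]
so $\tau_\alpha\ge(\frac12-\alpha)n$. If $\theta<\frac12$, Theorem~\ref{thm:main} gives $I=\Theta(N)$.\qed

\paragraph{Example \ref{ex:cliques}.}
A set $U$ of $k\geq1$ agents in one clique has $\rho(U)=(k-1)/d$. So an $\alpha$-elite omits at most $\alpha d+1$ agents of each clique, which gives the bound on $\tau_\alpha$.

For the exponent, apply Lemma~\ref{lem:pin} with the hub pinned at time $1$ and no other agent pinned. Then $\PP(\mathcal A)\ge\pi_2e^{-1}$. By symmetry, $\mathcal H$ is at most the expected time after time $1$ until $\tilde u$ vanishes on a fixed clique. The largest $\sigma_v$ in that clique has mean at most $d/\nu$. Once that time and time $1$ have passed, the number $k<d$ of zeros in the clique rises at rate $\theta(d-k)(k+1)/d\ge\theta$ and falls at rate $k(d-k)/d$. Each jump is thus upward with probability at least $\theta/2$, and at most $d$ consecutive upward jumps are needed to reach $k=d$. It follows that $\tilde u$ dies out almost surely and
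\[
I(G_N)\le1+\log\frac1{\pi_2}+\frac d\nu+\frac d\theta\Big(\frac2\theta\Big)^d\le e^{Cd},
\]
as claimed.\qed

\end{document}
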